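\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Spurious Stationary Points of Nonnegative $L_1$ over $L_2$ Minimization with Equicorrelated Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many measurements make a sparse nonnegative signal $x^*$ the only stationary point of the constrained $L_1/L_2$ model. The sensing matrix has $m$ independent Gaussian rows whose entries share a fixed positive correlation. The signal has $s$ nonzero entries, where $s\to\infty$ and $s/n\to0$, and its amplitudes have a limiting law. Let $m\sim2\mu s\log(n/s)$. First, we give an explicit $\mu_*\in[1/2,1]$, depending only on that law, such that for $\mu>\mu_*$ the signal is the only d-stationary point with high probability. Second, we prove that this is sharp for every law: for $\mu<\mu_*$ there is a local minimizer far from the signal. The threshold of $L_1$ minimization is $\mu=1$, and $\mu_*<1$ unless the law is a point mass. For amplitudes with a nonincreasing log-concave density, the threshold is $m\sim2(\|x^*\|_1/\|x^*\|_2)^2\log(n/s)$. Third, for $\mu>\mu_*$, small noise and suitable parameters, we show that the algorithm ADMM$_p^+$ of Tao and Zhang recovers the signal up to the noise level from every initial point.

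\medskip
\noindent\textbf{Keywords} Sparse recovery $\cdot$ fractional programming $\cdot$ coherent dictionary $\cdot$ d-stationarity $\cdot$ phase transition

\noindent\textbf{MSC} 90C26 $\cdot$ 94A12 $\cdot$ 60D05
\end{abstract}

A basic task in compressive sensing is to recover a sparse vector $x^*\in\R^n_+$ from $m\ll n$ linear measurements $Ax^*$. The convex approach minimizes the $L_1$ norm over the nonnegative vectors that fit the data. When the columns of $A$ are strongly correlated, the ratio $R(x)=\|x\|_1/\|x\|_2$ is a popular replacement \cite{ELX,YEX}. It gives the constrained model
\begin{equation}\label{con}
\min_x\ R(x)\quad\text{s.t.}\quad x\in\cH:=\{x\in\R^n_+\mid Ax=Ax^*\},
\end{equation}
and, for noisy data $b=Ax^*+e$, the penalized model
\begin{equation}\label{pen}
\min_{x\in\R^n_+}\ F(x):=\gamma R(x)+\tfrac12\|Ax-b\|_2^2 .
\end{equation}

Tao and Zhang \cite{TZ} proved that local minimizers of both models use linearly independent columns. They also designed a splitting method, ADMM$_p^+$, and gave conditions under which it converges to a d-stationary point of \eqref{pen}. In their experiments, which include equicorrelated Gaussian matrices, it finds $x^*$ from random initial points. Their theory does not say which stationary point is reached, and in the worst case both models are strongly NP-hard \cite{TZZ}. We therefore ask how many measurements make $x^*$ the \emph{only} stationary point, and whether this can happen while $L_1$ minimization still fails.

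Earlier theory for $L_1/L_2$ treats the existence of solutions \cite{ZYP,TZ} and the local or global optimality of $x^*$ \cite{YEX,RWDL,XNTW}. These results do not exclude other stationary points. The closest work is by Li, Rangapuram and Slawski \cite{LRS}, who promote sparsity on the simplex by maximizing the Euclidean norm. They prove convergence to a first-order point, with error bounds inherited from a convex estimator. For separable penalties, Loh and Wainwright \cite{LW15,LW17} control all stationary points under restricted strong convexity and a side constraint, without a sharp sample size. Reweighted $L_1$ minimization can pass the convex threshold when it is started from the $L_1$ solution \cite{KXAH}. We know of no published sharp threshold for the stationary points of \eqref{con}.

In this paper we answer the question for the Gaussian ensemble tested in \cite{TZ}, whose row covariance is $(1-r)I+r\one\one^\top$ with $0<r<1$. Its mutual coherence tends to $r$, so it may be arbitrarily close to one. We take a signal with $s$ nonzero entries, fixed independently of $A$, where $s\to\infty$ and $s/n\to0$. Its amplitudes converge in law and in second moment to a positive variable $X$, and $m\sim2\mu s\log(n/s)$. The threshold is
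\begin{equation}\label{mustar}
\mu_*=\max\Big\{\frac{(\E X)^2}{\E X^2},\ \sup_\theta\varphi(\theta)\Big\},
\end{equation}
where $\varphi$ is the explicit function \eqref{phi} of one variable. It does not depend on $r$. In this setting we make three contributions, each valid with probability tending to one.
\begin{enumerate}
\item[(1)] If $\mu>\mu_*$, then $x^*$ is the only d-stationary point of \eqref{con} (Theorem \ref{thm:upper}). For every nonconstant $X$, this covers an interval $\mu_*<\mu<1$ in which nonnegative $L_1$ minimization fails.
\item[(2)] If $\mu<\mu_*$, then \eqref{con} has a local minimizer at distance of order $\|x^*\|_2$ from $x^*$ (Theorem \ref{thm:lower}). Thus spurious stationary points and spurious local minimizers disappear together. For uniform, half-normal and exponential amplitudes, $\mu_*$ equals $3/4$, $2/\pi$ and $1/2$.
\item[(3)] If $\mu>\mu_*$, the noise is small and $\gamma$ is matched to it, then every d-stationary point of \eqref{pen} lies within the noise level of $x^*$. With the penalty parameter required in \cite{TZ}, ADMM$_p^+$ reaches this accuracy from every initial point (Theorem \ref{thm:noise} and Corollary \ref{cor:admm}).
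\end{enumerate}

Section \ref{sec:pre} states the assumptions and describes the feasible set. Sections \ref{sec:upper} and \ref{sec:lower} prove the two sides of the threshold. Section \ref{sec:alg} treats the penalized model and ADMM$_p^+$. Section \ref{sec:ex} evaluates $\mu_*$ in examples, and Section \ref{sec:end} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\one_T$ for the indicator vector of an index set $T$. Let $S=\operatorname{supp}(x^*)$, $s=|S|$ and $\ell=\log(n/s)$. Limits are taken as $n\to\infty$, and ``w.h.p.''\ means with probability tending to one.

Order $S$ so that the entries of $x^*$ increase. We identify a vector in $\R^S$ with the step function on $(0,1)$ that takes its $j$-th entry on the $j$-th of $s$ equal intervals. For $W\in L^2(0,1)$ we write $\E W=\int_0^1W$ and $\|W\|^2=\E W^2$. The step function of $x^*_S$ is $X_n$. The following assumptions hold throughout.
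\begin{itemize}
\item[(A1)] $A=\sqrt{1-r}\,G+\sqrt r\,g\one^\top$, where $r\in(0,1)$ is fixed and all entries of $G\in\R^{m\times n}$ and $g\in\R^m$ are independent standard Gaussians.
\item[(A2)] $s\to\infty$, $s/n\to0$ and $m/(2s\ell)\to\mu\in(0,\infty)$.
\item[(A3)] $x^*\in\R^n_+$ is deterministic, and $\|X_n-X\|\to0$ for some $X\in L^2(0,1)$ with $X>0$ a.e.
\end{itemize}
We regard $X$ as a random variable. Assumption (A3) holds for almost every sequence of independent amplitudes drawn from a positive law with finite second moment. It implies that $\|x^*\|_1$ and $\|x^*\|^2$ are of order $s$. Assumption (A2) implies $s=o(m)$, $\log n=o(m)$ and $\log(n/m)\sim\ell$. Constants may depend on $X$, $\mu$ and $r$.

As in \cite{TZ}, we set $R(0)=1$. On $\R^n_+\setminus\{0\}$ we have
\[
\nabla R(x)=\frac{\one}{\|x\|}-\frac{\|x\|_1}{\|x\|^3}\,x,\qquad \ip{\nabla R(x)}{x}=0 .
\]
A point $x\in\cH$ is \emph{d-stationary} for \eqref{con} if $\ip{\nabla R(x)}{z-x}\ge0$ for all $z\in\cH$. For nonzero $x\ge0$ put $\bar x=(\|x^*\|_1/\|x\|_1)x$. Then $R(x)=\|x^*\|_1/\|\bar x\|$, so \eqref{con} maximizes $\|\bar x\|$. Moreover,
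\begin{equation}\label{grad}
\ip{\nabla R(x)}{x-z}=\frac{\|x^*\|_1^2}{\|x\|_1\|\bar x\|^3}\,\ip{\bar x}{z-\bar x}
\qquad\text{if } z\ge0,\ \|z\|_1=\|x^*\|_1 .
\end{equation}
Let $W_x$ be the step function of $(x^*-\bar x)_S$, and let $q_x=\|\bar x-x^*\|/\sqrt s$. Then
\begin{equation}\label{profile}
W_x\le X_n,\quad \|W_x\|\le q_x,\quad \E W_x=\frac{\|\bar x_{S^c}\|_1}{s},\quad
\frac{\|\bar x\|^2-\|x^*\|^2}{s}=q_x^2-2\E[X_nW_x].
\end{equation}

\subsection{The threshold}

Put $c=(\E X)^2/\E X^2$. For $0<\theta<\operatorname{ess\,sup}X$ and $a>0$, define
\[
M_j(\theta)=\E(X-\theta)_+^j,\qquad B(\theta)=\E[X(\theta-X)_+],\qquad
W_{\theta,a}=\min\{X,\theta\}-a(X-\theta)_+ .
\]
A direct computation gives
\begin{equation}\label{quad}
\|W_{\theta,a}\|^2-\theta\,\E W_{\theta,a}=a^2M_2(\theta)-a\theta M_1(\theta)-B(\theta).
\end{equation}
Let $a(\theta)$ be the unique positive root of the right-hand side, and set
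\begin{equation}\label{phi}
\varphi(\theta)=\frac{\E W_{\theta,a(\theta)}}{\theta}=\frac{\E\min\{X,\theta\}-a(\theta)M_1(\theta)}{\theta}.
\end{equation}
The supremum in \eqref{mustar} runs over $0<\theta<\operatorname{ess\,sup}X$.

\begin{lemma}\label{lem:mu}
We have $\max\{c,1-c\}\le\mu_*\le1$. Furthermore, $\mu_*<1$ unless $X$ is constant.
\end{lemma}
\begin{proof}
Since $B\ge0$, we have $a(\theta)\ge\theta M_1/M_2$. Hence
\begin{equation}\label{phibound}
\varphi(\theta)\le\E\min\{X/\theta,1\}-M_1(\theta)^2/M_2(\theta)\le1 .
\end{equation}
As $\theta\downarrow0$, $B(\theta)\le\theta^2\PP(X<\theta)=o(\theta^2)$. Thus $a(\theta)/\theta\to\E X/\E X^2$ and $\varphi(\theta)\to1-c$.

If $X$ is not constant, then $c<1$, and some $\theta_1$ has $\PP(X<\theta_1)>0$ and $\PP(X>\theta_1)>0$. By \eqref{phibound}, $\varphi(\theta)\le1-M_1(\theta_1)^2/\E X^2$ for $\theta\le\theta_1$, and $\varphi(\theta)\le\E\min\{X/\theta_1,1\}$ for $\theta\ge\theta_1$. Both bounds are below one.
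\end{proof}

\subsection{Geometry of the feasible set}

We use two standard facts. First, a $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\PP(\pm(f-\E f)\ge t)\le e^{-t^2/2}$. Second, let $w(\mathcal U)=\E\sup_{u\in\mathcal U}\ip{\xi}{u}$, with $\xi$ standard Gaussian, denote the Gaussian width. Gordon's inequality \cite{Gordon} states that, for a standard Gaussian matrix $\Gamma$ and nonempty sets $\mathcal U,\mathcal V$ of unit vectors,
\begin{equation}\label{gordon}
\PP\Big(\inf_{u\in\mathcal U}\sup_{v\in\mathcal V}\ip{v}{\Gamma u}\le w(\mathcal V)-w(\mathcal U)-t\Big)\le e^{-t^2/2}.
\end{equation}
If $\mathcal V$ is the unit sphere of $\R^d$, the supremum is $\|\Gamma u\|$ and $\sqrt{d-1}\le w(\mathcal V)\le\sqrt d$. We also need the usual thresholding bound (cf.\ \cite{CRPW}):
\begin{equation}\label{width}
w\big(\{u\in\R^n:\|u\|=1,\ \|u_{J^c}\|_1\le k\}\big)\le\sqrt{|J|}+\sqrt s+k\sqrt{2\ell}.
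\end{equation}
Indeed, with $\tau=\sqrt{2\ell}$ we have $\ip{\xi}{u}\le\|\xi_J\|+\tau k+\|(|\xi|-\tau)_+\|$, and $\E(|\xi_i|-\tau)_+^2\le e^{-\tau^2/2}=s/n$.

The next two lemmas describe $\cH$ from outside and from inside. The first uses a positive vector in the row space of $A$, a device familiar from \cite{BEZ,KJ}.

\begin{lemma}\label{lem:out}
Fix $\delta\in(0,\sqrt\mu)$. There is $\sigma>0$ such that the following holds w.h.p. The set $\cH$ is compact. Every $x\ge0$ with
\begin{equation}\label{near}
\|A(x-x^*)\|<\sigma\sqrt m\,\|x-x^*\|,
\end{equation}
and in particular every $x\in\cH\setminus\{x^*\}$, is nonzero and satisfies, uniformly in $x$,
\[
\E W_x\ge(\sqrt\mu-\delta)q_x,\quad q_x=O(1),\quad \|x\|_1=(1+o(1))\|x^*\|_1,\quad \|x-\bar x\|=o(\|x-x^*\|).
\]
\end{lemma}
\begin{proof}
Condition on $g$ and put $\hat g=g/\|g\|$. Let $G'=(I-\hat g\hat g^\top)G$, which acts as a standard Gaussian matrix with $m-1$ rows. W.h.p.\ $\|G^\top\hat g\|_\infty\le2\sqrt{\log n}=o(\sqrt m)$. Therefore every entry of $A^\top\hat g$ is $(1+o(1))\sqrt{rm}$, and $\cH$ is compact.

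Let $x$ satisfy \eqref{near}, and put $h=x-x^*$ and $\lambda=\|x\|_1/\|x^*\|_1$. Since $h_{S^c}\ge0$, we have $\|h\|_1\le|\one^\top h|+2\sqrt s\|h\|$. Also,
\[
\sqrt{rm}\,|\one^\top h|\le\|Ah\|+o(\sqrt m)\|h\|_1 .
\]
Together these give $|\one^\top h|=o(\sqrt s)\|h\|$, that is,
\begin{equation}\label{mass}
|\lambda-1|\,\|x^*\|=o(\|h\|).
\end{equation}
This excludes $x=0$. Write $h=\lambda\bar h+(\lambda-1)x^*$ with $\bar h=\bar x-x^*$. Then $\lambda\|\bar h\|=(1+o(1))\|h\|$. We have $\sqrt{1-r}\,\|G'h\|\le\|Ah\|$, and w.h.p.\ $\|G'x^*\|\le2\sqrt m\|x^*\|$. Hence
\[
\|G'\bar h\|\le2\sigma(1-r)^{-1/2}\sqrt m\,\|\bar h\|.
\]
On the other hand, by \eqref{gordon} and \eqref{width}, w.h.p.\ $\|G'u\|\ge\delta\sqrt m/(2\sqrt\mu)$ for all unit $u$ with $\|u_{S^c}\|_1\le(\sqrt\mu-\delta)\sqrt s$. For small $\sigma$, the vector $\bar h/\|\bar h\|$ is therefore not of this kind. This is the first assertion.

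The second follows from $\E W_x\le\E X_n$. Consequently $\|\bar x\|=O(\|x^*\|)$ and $\|h\|=O(\lambda\|x^*\|)$. Now \eqref{mass} gives $\lambda=1+o(1)$ and $\|x-\bar x\|=|\lambda-1|\|\bar x\|=o(\|h\|)$.
\end{proof}

Part (i) below is the known inradius estimate for Gaussian polytopes, whose order goes back to Gluskin \cite{Gluskin}.

\begin{lemma}\label{lem:in}
Fix $\delta>0$. The following hold w.h.p.
\begin{itemize}
\item[(i)] The convex hull of the columns $G_i$, $i\notin S$, contains the ball of radius $(1-o(1))\sqrt{2\ell}$ about $0$.
\item[(ii)] For every step function $W\le X_n$ with $\E W\ge(\sqrt\mu+\delta)\|W\|$, there is $z\in\cH$ with $\bar z=z$ and $W_z=W$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply \eqref{gordon} to $G_{S^c}^\top$ with $t=\sqrt m$, with $\mathcal U$ the unit sphere of $\R^m$, and with $\mathcal V=\{\one_J/\sqrt m:J\subset S^c,\ |J|=m\}$. The $m$ largest of $n-s$ standard Gaussians have expected average $(1+o(1))\sqrt{2\log(n/m)}$, so $w(\mathcal V)\sim\sqrt{2m\ell}$. Hence $\max_{i\notin S}\ip{G_i}{u}\ge(1-o(1))\sqrt{2\ell}$ for all unit $u$.

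(ii) Let $w\in\R^S$ be the vector of $W$. W.h.p.\ the operator norm of $G_S$ is $(1+o(1))\sqrt m$. Thus
\[
\|G_Sw\|\le(1+o(1))\frac{\sqrt\mu}{\sqrt\mu+\delta}\sqrt{2\ell}\;\one^\top w .
\]
By (i), there is $v\ge0$ supported on $S^c$ with $\one^\top v=\one^\top w$ and $Gv=G_Sw$. The vector $z=x^*-w+v\ge0$ has $\one^\top z=\one^\top x^*$ and $Gz=Gx^*$. So $Az=Ax^*$.
\end{proof}

\begin{remark}\label{rem:l1}
The lemmas show that the convex threshold of this ensemble is $\mu=1$, as in the uncorrelated case \cite{DT}. If $\mu>1$, Lemma \ref{lem:out} and $\E W_x\le q_x$ give $\cH=\{x^*\}$. If $\mu<1$, apply Lemma \ref{lem:in} to $W=\min\{X_n,\tau\}$ with $\tau$ small. It gives $z\in\cH$ with $\|z\|_1=\|x^*\|_1$ and $\|z-x^*\|$ of order $\|x^*\|$. Then $x^*$ is not the unique $L_1$ minimizer on $\cH$.
\end{remark}

\section{Uniqueness of the stationary point}\label{sec:upper}

By Lemmas \ref{lem:out} and \ref{lem:in}, the profiles $W_x$ of feasible points asymptotically fill the convex set
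\[
\cK=\{W\in L^2(0,1): W\le X,\ \E W\ge\sqrt\mu\,\|W\|\}.
\]
For $\mu<1$, the function $\min\{X,\tau\}$ with small $\tau$ satisfies the second inequality strictly. Hence the elements of $\cK$ with strict inequality are dense in $\cK$.

The difficulty is that the objective also sees the energy $t^2=q_x^2-\|W_x\|^2$ outside $S$, which can be arranged in exponentially many ways. The first step below shows that, when $\mu>c$, any point with $t>0$ can be improved by scaling up its part on $S$. What remains is a problem with two scalar parameters.

\begin{lemma}\label{lem:limit}
Let $\mu_*<\mu<1$. Suppose that $W\le X$, $t\ge0$ and $\E W\ge\sqrt{\mu(\|W\|^2+t^2)}>0$. Put $U=X-W$. Then $\E[U(W-W')]>t^2$ for some $W'\in\cK$.
\end{lemma}
\begin{proof}
Define the quadratic form $Q(V)=(\E V)^2/\mu-\|V\|^2$. Then $Q(W)\ge t^2$, while $Q(X)<0$ because $\mu>c$. In particular $U\ne0$.

\emph{Case 1: $t>0$.} The function $f(\lambda)=Q(W-\lambda U)+\lambda^2\|U\|^2$ is convex, with $f(0)\ge t^2$ and $f(-1)<\|U\|^2$. For $\lambda>0$, convexity gives
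\[
f(\lambda)\ge(1+\lambda)f(0)-\lambda f(-1)>(1+\lambda)t^2-\lambda\|U\|^2 .
\]
Equivalently,
\[
Q(W-\lambda U)>(1+\lambda)(t^2-\lambda\|U\|^2).
\]
So $Q(W-\lambda U)>0$ on an interval $[0,\lambda_1]$ with $\lambda_1>t^2/\|U\|^2$. On this interval $\E(W-\lambda U)$ cannot vanish, so it stays positive. Thus $W'=W-\lambda_1U$ belongs to $\cK$, and $\E[U(W-W')]=\lambda_1\|U\|^2>t^2$.

\emph{Case 2: $t=0$.} Suppose the conclusion fails. Then $W$ minimizes $W'\mapsto\E[UW']$ over $\cK$. Slater's condition holds for the constraint $\sqrt\mu\|W'\|-\E W'\le0$. So there is a multiplier $\lambda\ge0$, complementary to this constraint, such that $W$ minimizes
\[
\E[UW']+\lambda(\sqrt\mu\|W'\|-\E W')\quad\text{over } W'\le X .
\]
For $\lambda=0$ this is unbounded below, because $U\ge0$ and $U\neq0$. Hence $\lambda>0$ and $Q(W)=0$. Put $\theta=\E W/\mu=\|W\|/\sqrt\mu$ and $\kappa=\lambda/\theta$. The optimality condition reads
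\begin{equation}\label{kkt}
U\le\kappa(\theta-W),\quad\text{with equality where } U>0 .
\end{equation}
In particular $\|U\|^2=\kappa\,\E[U(\theta-W)]$. Expanding $Q(W+U)$ gives
\[
0>Q(X)=2\,\E[U(\theta-W)]+Q(U)\ge(2/\kappa-1)\|U\|^2,
\]
so $\kappa>2$. By \eqref{kkt}, $(\kappa-1)U=\kappa(X-\theta)$ where $U>0$, and $X\le\theta$ where $U=0$. Thus $W=W_{\theta,a}$ with $a=1/(\kappa-1)$, and $\theta<\operatorname{ess\,sup}X$ because $U\ne0$. Since $\|W\|^2=\theta\,\E W$, \eqref{quad} gives $a=a(\theta)$. Therefore $\mu=\E W/\theta=\varphi(\theta)\le\mu_*$, a contradiction.
\end{proof}

Next we make this uniform, including at arbitrarily small distances from the signal.

\begin{lemma}\label{lem:unif}
Let $\mu>\mu_*$. There is $\delta\in(0,\sqrt\mu)$ with the following property. Suppose that
\[
X'\ge0,\quad\|X'-X\|\le\delta,\quad W\le X',\quad q>0,\quad\|W\|\le q,\quad\E W\ge(\sqrt\mu-\delta)q .
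\]
Then there is $W'\le X'$ with $\E W'\ge(\sqrt\mu+\delta)\|W'\|$ and $\|W'\|\le q/\delta$ such that
\begin{equation}\label{gain}
\E[X'W]-q^2-\E[(X'-W)W']\ge\delta q .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(X'_j,W_j,q_j)$ for some $\delta_j\to0$. Since $\E W_j\le\E X_j'$, the $q_j$ are bounded. Passing to a subsequence, we may assume that $q_j\to q$ and that $W_j$ converges weakly to some $W$.

\emph{Case 1: $q=0$.} With $\lambda=\E X/\E X^2$ we have $\|1-\lambda X\|^2=1-c$. Hence
\[
\E W_j\le\sqrt{1-c}\;q_j+\lambda\,\E[XW_j].
\]
Since $\mu>1-c$ by Lemma \ref{lem:mu}, it follows that $\liminf_j\E[X_j'W_j]/q_j>0$. So $W'=0$ satisfies \eqref{gain} for large $j$, a contradiction.

\emph{Case 2: $q>0$.} Here $W\le X$, $\|W\|\le q$ and $\E W\ge\sqrt\mu\,q$. Put $t^2=q^2-\|W\|^2$ and $U=X-W$. Let $W'$ be either $0$ or an element of $\cK$ with $\E W'>\sqrt\mu\|W'\|$. For large $j$, the function $\min\{W',X_j'\}$ meets all the requirements other than \eqref{gain}, so it violates \eqref{gain}. In the limit we obtain
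\[
\E[U(W-W')]\le t^2 .
\]
If $\mu<1$, this extends to all $W'\in\cK$ by density, contradicting Lemma \ref{lem:limit}. If $\mu\ge1$, then $\sqrt\mu\,q\le\E W\le\|W\|\le q$ forces $\mu=1$, $W\equiv q$ and $t=0$. The choice $W'=0$ then gives $U=0$. So $X$ is constant and $\mu_*=1=\mu$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and $\mu>\mu_*$. There are constants $\sigma,\varepsilon_0>0$ such that the following holds w.h.p. Every $x\ge0$ satisfying \eqref{near} is nonzero and admits $z\in\cH$ with
\begin{equation}\label{descent}
\ip{\nabla R(x)}{x-z}\ge\varepsilon_0\max\{\|x-x^*\|,\|x-z\|\}.
\end{equation}
In particular, $x^*$ is the only d-stationary point of \eqref{con}, and it is the global minimizer.
\end{theorem}
\begin{proof}
Take $\delta$ from Lemma \ref{lem:unif} and use it in Lemmas \ref{lem:out} and \ref{lem:in}. For large $n$, Lemma \ref{lem:unif} applies to $(X_n,W_x,q_x)$ and yields $W'$. Replace $W'$ by its averages over the $s$ intervals. This preserves $W'\le X_n$, the mean $\E W'$ and \eqref{gain}, and it does not increase $\|W'\|$.

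Lemma \ref{lem:in} now gives $z\in\cH$ with $\bar z=z$ and $W_z=W'$. Since $\bar x$ and $z$ are nonnegative, \eqref{profile} and \eqref{gain} give
\[
\ip{\bar x}{z-\bar x}\ge\ip{\bar x_S}{z_S}-\|\bar x\|^2
=s\big(\E[X_nW_x]-q_x^2-\E[(X_n-W_x)W']\big)\ge\delta s\,q_x .
\]
By Lemma \ref{lem:out}, $\|\bar x\|=O(\sqrt s)$ and $\|x\|_1\sim\|x^*\|_1$. So \eqref{grad} bounds the left side of \eqref{descent} below by a positive constant times $\sqrt s\,q_x$.

Lemma \ref{lem:out} also gives $\|x-x^*\|\sim\sqrt s\,q_x$ and $(\sqrt\mu-\delta)q_z\le\E W'\le q_x/\delta$. Hence both norms in \eqref{descent} are $O(\sqrt s\,q_x)$, which proves \eqref{descent}.

It follows that no point of $\cH\setminus\{x^*\}$ is d-stationary. A global minimizer exists because $\cH$ is compact. It is d-stationary, so it equals $x^*$.
\end{proof}

\section{Existence of spurious local minimizers}\label{sec:lower}

Each of the two terms in \eqref{mustar} produces its own kind of local minimizer. In both cases we find a closed region of $\cH$ that excludes $x^*$ and contains a point better than every point of its boundary. The minimizer of $R$ over that region is then a local minimizer of \eqref{con}.

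\begin{proposition}\label{prop:a}
Suppose that $\mu<\varphi(\theta)$ for some $\theta$. Then there is $D_0>0$ such that w.h.p.\ \eqref{con} has a local minimizer $x$ with $\E W_x>D_0$.
\end{proposition}
\begin{proof}
At $a=a(\theta)$, the ratio $(\E W_{\theta,a})^2/\|W_{\theta,a}\|^2$ equals $\varphi(\theta)$. As $a$ increases from there, \eqref{quad} is positive and $\E W_{\theta,a}$ decreases to zero. So for some $a>a(\theta)$, the function $W=W_{\theta,a}$ and its mean $D=\E W>0$ satisfy
\[
\|W\|^2=D^2/\mu>\theta D .
\]
We use the pointwise identity
\[
(1+a)\theta=W+aX+(1+a)(\theta-X)_+ .
\]
Let $x\in\cH$ and $D_x=\E W_x$. For small $\delta$, Lemma \ref{lem:out} gives $q_x\le D_x/\sqrt\mu+O(\delta)$. Multiply the identity by $W_x-W$ and integrate. We have $\E[WW_x]\le DD_x/\mu+O(\delta)$. Also $W_x-W\le X_n-X$ wherever $X<\theta$. Hence
\[
a\big(\E[X_nW_x]-\E[XW]\big)\ge(D_x-D)\big((1+a)\theta-D/\mu\big)-O(\delta)-o(1).
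\]
By \eqref{profile}, uniformly on $\cH$,
\begin{equation}\label{env}
\frac{\|\bar x\|^2-\|x^*\|^2}{s}\le J(D_x)+O(\delta)+o(1),
\end{equation}
where
\[
J(u)=\frac{u^2}{\mu}-2\E[XW]-\frac2a(u-D)\Big((1+a)\theta-\frac D\mu\Big).
\]
We have $J(D)=\|W\|^2-2\E[XW]$ and $J'(D)=2(1+1/a)(D/\mu-\theta)>0$. Fix $D_0\in(0,D)$ with $J(D_0)<J(D)$.

Since $\mu<1$ and $W\in\cK$, there is $W^\circ\in\cK$ close to $W$ with
\[
\E W^\circ>\sqrt\mu\|W^\circ\|,\qquad\E W^\circ>D_0,\qquad\|W^\circ\|^2-2\E[XW^\circ]>J(D_0).
\]
The interval averages of $\min\{W^\circ,X_n\}$ converge to $W^\circ$ in $L^2$. By Lemma \ref{lem:in}, w.h.p.\ they are the profile of some $z\in\cH$. By \eqref{profile} and \eqref{env} with $\delta$ small, we have $D_z>D_0$ and $\|\bar z\|>\|\bar x\|$ for every $x\in\cH$ with $D_x=D_0$. Hence a maximizer of $\|\bar x\|$ on the compact set $\{x\in\cH:D_x\ge D_0\}$ has $D_x>D_0$. It is a local minimizer of \eqref{con}.
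\end{proof}

The second kind lies near a vector with equal entries on a support disjoint from $S$. We locate the support by the second moment method, which Gamarnik and Zadik \cite{GZ} used for binary sparse regression. We then raise the probability by concentration, following an idea of Frieze \cite{Frieze}.

\begin{proposition}\label{prop:b}
If $\mu<c$, then w.h.p.\ \eqref{con} has a local minimizer $x$ with $\|\bar x_S\|_1\le\|x^*\|_1/2$.
\end{proposition}
\begin{proof}
Put $\rho=\sqrt{\mu/c}<1$ and $\omega=(1-\rho^2)/2$. Let $\delta>0$ be a small constant, to be fixed in Step 4. Choose an integer $\alpha\ge2$ so large that $\varepsilon=\delta/\sqrt\alpha$ satisfies
\begin{equation}\label{alpha}
\varepsilon\le1/20,\qquad\varepsilon\alpha\omega>2\mu\log(2/\varepsilon).
\end{equation}
Set $N=\alpha s$, $\nu=\|x^*\|_1/N$, $M=\lceil e^{\omega\ell}\rceil$ and $d=m-2$.

\emph{Step 1: candidate supports.} Let $P$ be the orthogonal projection onto the plane spanned by $g$ and $Gx^*$, and let $y=Gx^*/\|x^*\|_1$. W.h.p.\ $\|y\|=(\rho+o(1))\sqrt{2\ell}$. Given $g$ and $G_S$, the events $\|PG_i-y\|\le1$ for $i\notin S$ are independent, and each has probability $e^{-(\rho^2+o(1))\ell}$. Since $n=se^\ell$, w.h.p.\ at least $NM$ of them occur. Split $NM$ such indices into $N$ groups of size $M$. A \emph{candidate} is a set $T$ with one index from each group. Put $u_T=\one_T/\sqrt N$.

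Condition on $g$, $Gx^*$ and $PG$. The matrix $\Gamma=(I-P)G$ annihilates $x^*$, and on $(x^*)^\perp$ it acts as a standard Gaussian matrix with $d$ rows. Note that $\Gamma x=0$ for all $x\in\cH$.

\emph{Step 2: a good candidate.} Let $\mathcal U_T$ be the set of unit vectors $u$ that are orthogonal to $x^*$ and $u_T$ and satisfy $\|u_{(S\cup T)^c}\|_1\le\sqrt{\mu s}/4$. We claim that w.h.p.\ some candidate satisfies
\begin{equation}\label{good}
\|\Gamma u_T\|\le4\varepsilon\sqrt m,\qquad\inf_{u\in\mathcal U_T}\|\Gamma u\|\ge\sqrt m/4 .
\end{equation}

Let $Z$ count the candidates with $\|\Gamma u_T\|\le\varepsilon\sqrt d$, and let $p$ be the probability of this event for one candidate. On the ball of radius $\varepsilon\sqrt d$, the Gaussian density is at least $(2\pi)^{-d/2}e^{-\varepsilon^2d/2}$. The ball contains $[-\varepsilon,\varepsilon]^d$, so $p\ge(\varepsilon/2)^d$.

If $|T\cap T'|\le\varepsilon N$, the joint density of $(\Gamma u_T,\Gamma u_{T'})$ is at most $(2\pi)^{-d}(1-\varepsilon^2)^{-d/2}$. So both candidates are counted with probability at most $p^2e^{2\varepsilon^2d}$. For a given $T$, the proportion of $T'$ with a larger overlap is at most $2^NM^{-\varepsilon N}$. By \eqref{alpha}, for large $n$,
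\[
\frac{\E Z^2}{(\E Z)^2}\le e^{2\varepsilon^2d}+2^NM^{-\varepsilon N}(2/\varepsilon)^d\le2e^{2\varepsilon^2d}.
\]
The Paley--Zygmund inequality gives $\PP(Z\ge\E Z/2)\ge e^{-2\varepsilon^2d}/8$.

Call $T$ \emph{bad} if $\inf_{\mathcal U_T}\|\Gamma u\|<\sqrt m/2$. By \eqref{width}, $w(\mathcal U_T)\le(1/4+o(1))\sqrt m$. So by \eqref{gordon}, $T$ is bad with probability at most $e^{-m/40}$. This event is independent of $\Gamma u_T$. By Markov's inequality, the number of bad candidates counted by $Z$ reaches $\E Z/2$ with probability at most $2e^{-m/40}$. Since $2\varepsilon^2<1/40$, the variable
\[
Y=\min_T\max\Big\{\|\Gamma u_T\|,\ \frac{\sqrt m}2-\inf_{\mathcal U_T}\|\Gamma u\|\Big\}
\]
satisfies $\PP(Y\le\varepsilon\sqrt d)\ge e^{-2\varepsilon^2d}/9$ for large $n$. Now $Y$ is a $1$-Lipschitz function of $\Gamma$. The lower tail bound forces $\E Y\le(3\varepsilon+o(1))\sqrt m$. The upper tail bound then gives $Y\le4\varepsilon\sqrt m$ w.h.p., which implies \eqref{good}. Fix such a $T$.

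\emph{Step 3: a barrier.} For $x\in\cH$ let $D=D(x)=\|\bar x_{T^c}\|_1$. Decompose orthogonally
\[
\bar x=t_1u_T+t_2\,x^*/\|x^*\|+u,\qquad t_1=(\nu N-D)/\sqrt N .
\]
Then $\|u_{(S\cup T)^c}\|_1\le D$ and $\Gamma u=-t_1\Gamma u_T$. If $u\neq0$, we distinguish whether $u/\|u\|$ lies in $\mathcal U_T$ and use \eqref{good}. This gives
\[
\|u\|\le\max\{4D/\sqrt{\mu s},\ 16\,\delta\nu\sqrt s\}.
\]
By (A3), there is a constant $K$ such that, for large $n$, the entries of $x^*$ above $K$ have norm at most $\|x^*\|/2$. Then $0\le t_2\le KD/\|x^*\|+\|\bar x_S\|/2$. Since $\|\bar x_S\|\le t_2+\|u\|$, we get $t_2\le2KD/\|x^*\|+\|u\|$. Therefore
\[
\|\bar x\|^2=t_1^2+t_2^2+\|u\|^2\le\nu^2N-2\nu D+C\big(D^2/s+\delta^2\nu^2s\big),
\]
where $C\ge1$ does not depend on $\delta$ or $\alpha$. In particular,
\begin{equation}\label{barrier}
\|\bar x\|^2\le\nu^2N-(1/C-C\delta^2)\,\nu^2s\qquad\text{if } D(x)=\nu s/C .
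\end{equation}

\emph{Step 4: a point inside the barrier.} By Step 1 and \eqref{good},
\[
\|\nu G\one_T-Gx^*\|\le\nu N+4\varepsilon\nu\sqrt{Nm}=(4\delta\sqrt\mu+o(1))\,\nu s\sqrt{2\ell}.
\]
Put $C'=5\sqrt\mu/(1-\rho)$, and fix $\delta$ so that $2C'\delta+C\delta^2<1/C$. Let $D_1=C'\delta\nu s$ and $\lambda=D_1/(\nu N)\in(0,1)$. The vector
\[
Gx^*-(1-\lambda)\nu G\one_T=(1-\lambda)(Gx^*-\nu G\one_T)+D_1y
\]
has norm at most $\big(\tfrac45(1-\rho)+\rho+o(1)\big)D_1\sqrt{2\ell}$. By Lemma \ref{lem:in}(i), it equals $Gv$ for some $v\ge0$ with $\|v\|_1=D_1$.

The point $z=(1-\lambda)\nu\one_T+v$ has $Gz=Gx^*$ and $\|z\|_1=\|x^*\|_1$, so $z\in\cH$. Moreover,
\[
D(z)\le D_1<\nu s/C,\qquad\|z\|^2\ge(1-\lambda)^2\nu^2N\ge\nu^2N-2C'\delta\nu^2s .
\]
This exceeds the bound in \eqref{barrier}. Hence a maximizer of $\|\bar x\|$ on $\{x\in\cH:D(x)\le\nu s/C\}$ has $D(x)<\nu s/C$. It is a local minimizer of \eqref{con}, and $\|\bar x_S\|_1\le\nu s\le\|x^*\|_1/2$.
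\end{proof}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3) and $\mu<\mu_*$. There is $\varepsilon_1>0$ such that w.h.p.\ \eqref{con} has a local minimizer $x$ with $\|x-x^*\|\ge\varepsilon_1\|x^*\|$.
\end{theorem}
\begin{proof}
One of Propositions \ref{prop:a} and \ref{prop:b} applies. In either case $q_x\ge\E W_x$ is bounded away from zero. Lemma \ref{lem:out} gives $\|x-x^*\|\sim\sqrt s\,q_x$.
\end{proof}

\begin{remark}
These points are true local minimizers, so they pass the linear independence certificate of \cite{TZ}. Discarding the stationary points that fail the certificate therefore does not lower the threshold.
\end{remark}

\section{Computational approach}\label{sec:alg}

\subsection{Stationary points of the penalized model}

Set $\nabla R(0)=0$. We say that $x\ge0$ is stationary for \eqref{pen} \emph{with residual} $\zeta\in\R^n$ if
\begin{equation}\label{vi}
\ip{\gamma\nabla R(x)+A^\top(Ax-b)-\zeta}{z-x}\ge0\qquad\forall z\in\R^n_+ .
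\end{equation}
For $x\ne0$ and $\zeta=0$, this is d-stationarity in the sense of \cite{TZ}.

\begin{theorem}\label{thm:noise}
Assume (A1)--(A3) and $\mu>\mu_*$, and let $\varepsilon_0$ be as in Theorem \ref{thm:upper}. There are $c_0,C_0>0$ such that w.h.p.\ the following holds for all $\eta$ and $e$ with $0<\eta\le c_0s\sqrt{m/n}$ and $\|e\|\le\eta$. Let $b=Ax^*+e$ and $\gamma=\eta\sqrt m$. Then every solution of \eqref{vi} with $\|\zeta\|\le\varepsilon_0\gamma/2$ satisfies
\begin{equation}\label{err}
\|x-x^*\|\le C_0\,\eta/\sqrt m .
\end{equation}
\end{theorem}
\begin{proof}
Since $\log n=o(m)$, Bernstein's inequality shows that w.h.p.\ all entries of $A^\top A$ lie in $[rm/2,2m]$. Since $\gamma=\eta\sqrt m=o(ms)$, every entry of $A^\top b+\zeta$ is at least $rm\|x^*\|_1/4$. So $x=0$ violates \eqref{vi}. Taking $z=2x$ in \eqref{vi} gives
\[
2m\|x\|_1^2\ge\|Ax\|^2\ge\ip{A^\top b+\zeta}{x}\ge rm\|x^*\|_1\|x\|_1/4 .
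\]
Hence
\begin{equation}\label{low}
\|x\|\ge r\|x^*\|_1/(8\sqrt n).
\end{equation}
Put $h=x-x^*$. We may assume $h\ne0$. For $z\in\cH$, \eqref{vi} yields
\begin{equation}\label{test}
\gamma\ip{\nabla R(x)}{x-z}+\|Ah\|^2\le\eta\|Ah\|+\|\zeta\|\,\|x-z\|.
\end{equation}

\emph{Case 1: \eqref{near} holds.} Take $z$ from Theorem \ref{thm:upper}. Since $\eta\|Ah\|-\|Ah\|^2\le\eta^2/4$, \eqref{descent} and \eqref{test} give $\varepsilon_0\gamma\|h\|/2\le\eta^2/4$. This implies \eqref{err}.

\emph{Case 2: $\|Ah\|\ge\sigma\sqrt m\|h\|$.} Take $z=x^*$. If $-\ip{\nabla R(x)}{h}\le\Lambda\|h\|$ for some $\Lambda\geq0$, then \eqref{test} gives
\begin{equation}\label{lam}
\|h\|\le\Big(\frac1\sigma+\frac{\Lambda+\varepsilon_0}{\sigma^2}\Big)\frac\eta{\sqrt m}.
\end{equation}
Suppose first that $\|h\|>\|x^*\|/2$. By \eqref{low},
\[
-\ip{\nabla R(x)}{h}=\ip{\nabla R(x)}{x^*}\le\|x^*\|_1/\|x\|\le8\sqrt n/r ,
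\]
so we may take $\Lambda=O(\sqrt{n/s})$. Then \eqref{lam} gives $\|h\|=O(c_0\sqrt s)$, a contradiction for small $c_0$.

Thus $\|h\|\le\|x^*\|/2\le\|x\|$. Since $h_{S^c}=x_{S^c}$,
\[
-\|x\|\ip{\nabla R(x)}{h}\le-\one^\top h_S-\|x_{S^c}\|_1+\big(\|x_S\|_1+\|x_{S^c}\|_1\big)\frac{\|h\|}{\|x\|}\le2\sqrt s\,\|h\|.
\]
So we may take $\Lambda=4\sqrt s/\|x^*\|=O(1)$, and \eqref{lam} gives \eqref{err}.
\end{proof}

\subsection{Recovery by ADMM$_p^+$ from any initial point}

Let $L$ be the largest eigenvalue of $A^\top A$, and let $\beta>2L$. Starting from any $(y^0,\lambda^0)$, the method of \cite{TZ} computes
\begin{align*}
x^{k+1}&\in\arg\min_{x\ge0}\ \gamma R(x)+\ip{\lambda^k}{x}+\tfrac\beta2\|x-y^k\|^2,\\
y^{k+1}&=\arg\min_y\ \tfrac12\|Ay-b\|^2-\ip{\lambda^k}{y}+\tfrac\beta2\|x^{k+1}-y\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta(x^{k+1}-y^{k+1}).
\end{align*}
Put $\mathcal T^k=F(x^k)+\frac\beta2\|x^k-y^k\|^2\ge0$. The descent lemma in \cite[Section 4.3]{TZ}, with the constant given in its proof, states that
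\begin{equation}\label{merit}
\mathcal T^{k+1}\le\mathcal T^k-\tfrac{3L}8\|y^{k+1}-y^k\|^2\qquad(k\ge1).
\end{equation}

\begin{corollary}\label{cor:admm}
Under the assumptions and on the event of Theorem \ref{thm:noise}, take any $\beta>2L$ and any initial point. Then all but at most $11\beta^2\mathcal T^1/(L\varepsilon_0^2\gamma^2)$ of the iterates $x^k$, $k\ge2$, satisfy \eqref{err}.
\end{corollary}
\begin{proof}
The $x$-step gives
\[
\ip{\gamma\nabla R(x^{k+1})+\lambda^k+\beta(x^{k+1}-y^k)}{z-x^{k+1}}\ge0\qquad\forall z\ge0 .
\]
When $x^{k+1}=0$, this follows by comparison with one-sparse vectors, on which $R=1=R(0)$. The other two steps give $\lambda^{k+1}=A^\top(Ay^{k+1}-b)$. Hence, for $k\ge1$, the point $x^{k+1}$ satisfies \eqref{vi} with residual
\[
\zeta^{k+1}=\big(\beta^{-1}(A^\top A)^2-\beta I\big)(y^{k+1}-y^k),\qquad\|\zeta^{k+1}\|\le\beta\|y^{k+1}-y^k\|.
\]
By \eqref{merit}, $\sum_{k\ge2}\|\zeta^k\|^2\le8\beta^2\mathcal T^1/(3L)$. This bounds the number of $k$ with $\|\zeta^k\|>\varepsilon_0\gamma/2$. Theorem \ref{thm:noise} applies to all other $k$.
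\end{proof}

For exact data, $\eta$ may be taken arbitrarily small. So when $\mu_*<\mu<1$, ADMM$_p^+$ reaches any prescribed accuracy from any starting point, although $L_1$ minimization fails by Remark \ref{rem:l1}.

\section{Examples}\label{sec:ex}

For a large class of amplitude laws, the threshold is that of $L_1$ minimization with the factor $s$ replaced by $R(x^*)^2$.

\begin{corollary}\label{cor:lc}
If $X$ has a nonincreasing log-concave density on $(0,\infty)$, then $\mu_*=(\E X)^2/\E X^2$. The threshold of Theorems \ref{thm:upper} and \ref{thm:lower} is then
\[
m\sim2\,\frac{\|x^*\|_1^2}{\|x^*\|_2^2}\,\log\frac ns .
\]
\end{corollary}
\begin{proof}
A nonnegative variable $Y$ with a log-concave density satisfies $\E Y^2\le2(\E Y)^2$ \cite{KPB}. Apply this to $X-\theta$ conditioned on $X>\theta$. It gives $M_1(\theta)^2/M_2(\theta)\ge\PP(X>\theta)/2$, and for $\theta=0$ it gives $c\ge1/2$. Since the density is nonincreasing, $t\mapsto\PP(X>t)$ is convex. Hence
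\[
\E\min\{X/\theta,1\}=\frac1\theta\int_0^\theta\PP(X>t)\,dt\le\frac{1+\PP(X>\theta)}2 .
\]
By \eqref{phibound}, $\varphi(\theta)\le1/2\le c$. Finally, $R(x^*)^2/s\to c$ by (A3).
\end{proof}

\noindent\textbf{Example 1.} Amplitudes uniform on $(0,1)$ give $\mu_*=3/4$. Half-normal amplitudes, used in the experiments of \cite{TZ}, give $\mu_*=2/\pi$. Exponential amplitudes give $\mu_*=1/2$, the smallest possible value by Lemma \ref{lem:mu}.

\medskip
\noindent\textbf{Example 2.} Let $X=1$ with probability $p\in(0,1)$, and $X=K>1$ otherwise. For $\theta\le1$ we have $B(\theta)=0$ and $\varphi(\theta)=\operatorname{Var}X/\E(X-\theta)^2$, which increases to $p$. For $1<\theta<K$, \eqref{phibound} gives $\varphi(\theta)\le p/\theta$. Hence
\[
\mu_*=\max\Big\{p,\ \frac{(p+(1-p)K)^2}{p+(1-p)K^2}\Big\}.
\]
For $p=0.9$ and $K=10$, we get $\mu_*=0.9$ while $c<1/3$. So both terms in \eqref{mustar} are needed.

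\section{Conclusions}\label{sec:end}

For equicorrelated Gaussian measurements and sparsity $1\ll s\ll n$, we have determined, for every amplitude law allowed by (A3), where the nonnegative $L_1/L_2$ model loses its spurious stationary points. Above $2\mu_*s\log(n/s)$ measurements, the signal is the only d-stationary point. For small noise and suitable parameters, ADMM$_p^+$ then recovers it up to the noise level from any initial point. Below this number, there is a local minimizer far from the signal. Unless the amplitudes are asymptotically equal, the threshold lies strictly below that of $L_1$ minimization, by a factor of at most two.

The results are asymptotic and leave the critical value $\mu=\mu_*$ open. They do not cover sparsity proportional to $n$, oversampled DCT matrices, noise above the level in Theorem \ref{thm:noise}, or penalty parameters $\beta\le2L$.

\end{document}
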